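\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
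\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\hx}{\hat{\boldsymbol{x}}}
\newcommand{\hp}{\hat{\boldsymbol{p}}}
\newcommand{\tx}{\tilde{\boldsymbol{x}}}
\newcommand{\tp}{\tilde{\boldsymbol{p}}}
\newcommand{\te}{\tilde{\boldsymbol{e}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The worst-agent overshoot of Proximal-Tracking for convex costs is
$N^{1/2-\Theta(\sqrt{\sigma})}$ on networks with fixed spectral gap $\sigma$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuan and Xiao \cite{YX} proved that Proximal-Tracking converges linearly under strong convexity and calmness. Read as a bound for one of the $N$ agents, their estimate has a prefactor of order $\sqrt N$. We determine how far this prefactor can be reduced. Consider convex costs that admit a primal-dual solution, and symmetric, doubly stochastic, positive definite weights with spectral gap at least a fixed $\sigma$. As $N\to\infty$, the largest error ever made by an agent, relative to the size of the local data, is $N^{1/2-\Theta(\sqrt\sigma)}$ in the worst case. For unconstrained, $\mu$-strongly convex, $\ell$-smooth costs and a fixed step size $c$, the same holds with $\sqrt\sigma$ replaced by $\min\{1,\sqrt\sigma+((c\mu+\sigma)/(c\ell))^{1/4}\}$. The constants in $\Theta$ are absolute but not sharp. The lower bounds use scalar quadratic costs with a common minimizer.
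\end{abstract}

%------------------------------------------------------------------------
\section{Introduction}\label{sec:intro}

In distributed optimization, each agent of a network keeps its own estimate of a common solution and acts on that estimate. Fixed-step methods such as EXTRA \cite{EXTRA} and gradient tracking \cite{DIGing} are nevertheless usually analyzed through the Euclidean norm of the stacked errors of all $N$ agents. Such an analysis controls the average agent well. It leaves open whether the errors of the whole network can accumulate at a single agent, whose error would then grow by a factor of order $\sqrt N$ before it decays.

We study this question for Proximal-Tracking, introduced by Falsone and Prandini \cite{FP2022} for nonsmooth convex costs with local constraints. The method admits any constant step size $c>0$, however large the curvature of the costs. Yuan and Xiao \cite{YX} rewrote it in an EXTRA-type form and proved a linear rate under strong convexity and calmness. From this they deduced that the iterates of each agent converge $R$-linearly. The rate does not involve $N$ explicitly. The prefactor, however, is a network-wide distance, which is of order $\sqrt N$ even when all agents have the same minimizer.

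There are reasons to expect a much smaller prefactor. For distributed dual averaging with Lipschitz costs, the guarantee for each agent depends only logarithmically on $N$ when the spectral gap is fixed \cite{DAW}. For EXTRA, Colla and Hendrickx \cite{CH} pointed out that no direct guarantee on the iterate error of the worst agent was available. Their numerical worst-case bounds, computed for a fixed number of iterations, grow more slowly with $N$ than the network-wide bound. Recent exact analyses of gradient tracking \cite{TCX} concern the geometric rate. For Proximal-Tracking, we know of no earlier bound for a single agent that is better than order $\sqrt N$, and of no lower bound that grows with $N$.

In this paper we show that the exponent $1/2$ can always be lowered when the spectral gap is at least a fixed $\sigma>0$, and we find the order of the best possible reduction. Let
\begin{equation}\label{eq:eps}
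\eps:=\sqrt\sigma+\Bigl(\frac{c\mu+\sigma}{c\ell}\Bigr)^{1/4},
\end{equation}
where $\mu$ and $\ell$ are the moduli of strong convexity and smoothness, and $\ell=\infty$ stands for the nonsmooth case. Under the assumptions of \cite{YX} on the weights, we prove the following.
\begin{itemize}
\item If $\eps\le1/126$, there are scalar quadratic problems on which every agent starts at distance one from the common minimizer, and some agent later moves to a distance of order at least $N^{1/2-35\eps}$ (Theorem~\ref{th:lower}). These problems satisfy the hypotheses of \cite{YX} with constants independent of $N$. Hence no exponent below $1/2$ is valid for all values of those constants.
\item For all convex costs that admit a primal-dual solution, the exponent is at most $1/2-\sqrt\sigma/400$ (Theorem~\ref{th:convex}). Strong convexity, calmness and smoothness are not needed.
\item For unconstrained, smooth, strongly convex costs, the second term of \eqref{eq:eps} also lowers the exponent (Theorem~\ref{th:smooth}).
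\end{itemize}
Together these results give the worst-case exponent $1/2-\Theta(\min\{1,\eps\})$ (Corollary~\ref{co:exponent}).

The source of the overshoot is the term $(I-W)^2$ in the EXTRA-type form, where $W$ is the weight matrix. It is a discrete fourth-order operator and has no maximum principle. The failure of sup-norm bounds for higher-order elliptic operators (see \cite{Davies97}) is an analogous phenomenon, although we use no result about it. Our upper bounds combine three known tools: conjugation by a weight as in Combes and Thomas \cite{CT} and Davies \cite{Davies95}, the Hardy inequality obtained from the square root of a superharmonic function \cite{KPP}, and Zames--Falb multipliers \cite{ZF,LRP}.

Section~\ref{sec:prel} describes the setting and the network-wide estimates. Section~\ref{sec:lower} constructs the examples, and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:alt} transfers the results to Augmented Lagrangian Tracking.

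\medskip\noindent\textbf{Notation.} Norms are Euclidean, and $\one$ is the all-ones vector in $\bR^N$. A bold symbol $\bv$ stacks one block $v_i$ per agent. On complex vectors, $\ip{\bu}{\bv}$ is linear in $\bv$ and conjugate linear in $\bu$. We write $\otimes$ for the Kronecker product, $P^\dagger$ for the pseudoinverse of $P$, and $\mathcal I_Z$ for the indicator function of a set $Z$.

%------------------------------------------------------------------------
\section{Preliminaries}\label{sec:prel}

\subsection{Problem formulation and assumptions}

The agents $i=1,\ldots,N$ solve
\begin{equation}\label{eq:problem}
\min_{z\in\bR^n}\ \sum_{i=1}^N\phi_i(z),\qquad \phi_i:=f_i+\mathcal I_{Z_i},
\end{equation}
where the cost $f_i:\bR^n\to\bR$ and the set $Z_i\subseteq\bR^n$ are private to agent $i$. Put $\bphi(\bz):=\sum_i\phi_i(z_i)$.

\begin{assumption}\label{as:convex}
Each $f_i$ is convex and each $Z_i$ is closed and convex. There are $z^*\in\bR^n$ and $q_i^*\in\partial\phi_i(z^*)$ with $\sum_iq_i^*=0$.
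\end{assumption}

We fix such a primal-dual solution and let $\bz^*:=\one\otimes z^*$. The agents communicate through a matrix $\cW=(w_{ij})\in\bR^{N\times N}$.

\begin{assumption}\label{as:network}
The matrix $\cW$ is symmetric, doubly stochastic and positive definite, and its second largest eigenvalue is at most $1-\sigma$, where $\sigma\in(0,1)$.
\end{assumption}

In particular, the communication graph is connected. We write
\[
W:=\cW\otimes I_n,\qquad W_\infty:=\tfrac1N\one\one^\top\otimes I_n,\qquad P:=I-W .
\]
The next two assumptions are imposed only where stated.

\begin{assumption}\label{as:strong}
Each $f_i$ is $\mu$-strongly convex, where $\mu>0$.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $Z_i$ equals $\bR^n$, and each $f_i$ has an $\ell$-Lipschitz gradient.
\end{assumption}

By convention, $\ell=\infty$ means that Assumption~\ref{as:smooth} is dropped. In that case $\eps=\sqrt\sigma$.

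\subsection{Proximal-Tracking}

With step size $c>0$ and $\bz^0=\bg^0=\bq^0=0$, Proximal-Tracking \cite{FP2022,YX} generates, for $k\ge1$,
\begin{equation}\label{eq:PT}
\bz^k=W\bz^{k-1}-c\bg^k,\qquad
\bg^k=W\bg^{k-1}+\bq^k-\bq^{k-1},\qquad
\bq^k\in\partial\bphi(\bz^k).
\end{equation}
Each iteration requires one evaluation of the proximal mapping of $c\phi_i$ by agent $i$. The size of the data is measured locally by $R$ and network-wide by $\Delta$, where
\begin{equation}\label{eq:R}
R:=\|z^*\|+c\max_i\|q_i^*\|,\qquad
\Delta:=\bigl(N\|z^*\|^2+c^2\|P^\dagger\bq^*\|^2\bigr)^{1/2}\le\frac{\sqrt N\,R}{\sigma}.
\end{equation}
In this notation, \cite[Corollary 9]{YX} gives the following.

\begin{proposition}[\cite{YX}]\label{pr:YX}
Let Assumptions \ref{as:convex}--\ref{as:strong} hold, and let $\mathcal Q^*:=\partial\bphi(\bz^*)\cap\Range(P)$. Suppose that there are finite $\ell,\varrho\ge0$ such that
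\begin{equation}\label{eq:calm}
\dist(\bq,\mathcal Q^*)\le\ell\|\bz-\bz^*\|+\varrho\dist(\bq,\Range(P))
\quad\text{whenever }\bq\in\partial\bphi(\bz).
\end{equation}
Let $0<\underline\lambda\le\lambda_{\min}(W)$. Then there is $\theta>0$, depending only on $c,\mu,\ell,\varrho,\sigma$ and $\underline\lambda$, such that
\[
\|\bz^k-\bz^*\|\le\underline\lambda^{-1/2}(1+\theta)^{-k/2}\Delta\qquad(k\ge0).
\]
\end{proposition}

The calmness condition \eqref{eq:calm} holds with $\varrho=0$ under Assumption~\ref{as:smooth}. We are interested in the \emph{worst-agent overshoot}
\[
\Omega_N(\sigma,c,\mu,\ell):=\sup\ \frac1R\,\sup_{k\ge0}\,\max_i\|z_i^k-z^*\|,
\]
where the outer supremum runs over all dimensions $n$ and all instances with $N$ agents and $R>0$ that satisfy Assumptions \ref{as:convex}--\ref{as:smooth}. Any estimate $\|z_i^k-z^*\|\le C_N\rho^kR$ with $\rho\le1$ that is valid on this class must have $C_N\ge\Omega_N$.

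\subsection{Error form of Proximal-Tracking}

For $k\ge1$ put $\bx^k:=\bz^k-\bz^*$ and $\bp^k:=c(\bq^k-\bq^*)$. For $k\le0$ put $\bx^k=\bp^k:=0$. Eliminating $\bg^k$ from \eqref{eq:PT} gives, for every integer $k$,
\begin{equation}\label{eq:error}
\bx^k-2W\bx^{k-1}+W^2\bx^{k-2}+\bp^k-\bp^{k-1}=\bb^k,
\end{equation}
where $\bb^1:=-\bz^*-c\bq^*$, $\bb^2:=\bz^*$, and $\bb^k:=0$ otherwise.

The next lemma collects network-wide estimates of a standard kind; compare \cite{PGEXTRA} and \cite[Lemmas 4 and 6]{YX}.

\begin{lemma}\label{le:global}
Under Assumptions \ref{as:convex} and \ref{as:network}, for all $k\ge1$,
\[
\|\bx^k\|\le\Delta,\qquad\|P\bx^k\|\le\Delta/\sqrt k .
\]
If Assumption \ref{as:strong} also holds, then $\sum_{k\ge1}\|\bx^k\|^2\le\Delta^2/(2c\mu)$.
\end{lemma}

\begin{proof}
In this proof only, $\bx^0$ stands for $\bz^0-\bz^*=-\bz^*$. Let $\by^0:=cP^\dagger\bq^*$, so that $P\by^0=c\bq^*$. By \eqref{eq:error} and induction, for $k\ge1$,
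\begin{equation}\label{eq:extra}
\bx^k+\bp^k=W^2\bx^{k-1}-P\by^{k-1},\qquad\text{where }\ \by^k:=\by^{k-1}+P\bx^k .
\end{equation}
Let $V_k:=\|W\bx^k\|^2+\|\by^k\|^2$, so that $V_0=\Delta^2$. Take the inner product of \eqref{eq:extra} with $2\bx^k$ and use $2I-2W^2-P^2=P(I+3W)$. This gives
\begin{equation}\label{eq:energy}
V_{k-1}-V_k=2\ip{\bx^k}{\bp^k}+\|W(\bx^k-\bx^{k-1})\|^2+\ip{\bx^k}{P(I+3W)\bx^k}.
\end{equation}
All three terms on the right are nonnegative. Since $I=W^2+P(I+W)$, we get $\|\bx^k\|^2\le V_{k-1}\le\Delta^2$. Under Assumption~\ref{as:strong} we have $\ip{\bx^k}{\bp^k}\ge c\mu\|\bx^k\|^2$, and summing \eqref{eq:energy} proves the last claim.

Let $D_k:=\|W(\bx^k-\bx^{k-1})\|^2+\|P\bx^k\|^2$. By \eqref{eq:energy}, $\sum_{k\ge1}D_k\le\Delta^2$. For $k\ge2$, the differences of consecutive iterates also satisfy \eqref{eq:extra}, and $\ip{\bx^k-\bx^{k-1}}{\bp^k-\bp^{k-1}}\ge0$. Identity \eqref{eq:energy} for the differences therefore yields $D_k\le D_{k-1}$. Hence $\|P\bx^k\|^2\le D_k\le\Delta^2/k$.
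\end{proof}

%------------------------------------------------------------------------
\section{Lower bound analysis}\label{sec:lower}

Throughout this section $n=1$, $Z_i=\bR$ and
\begin{equation}\label{eq:quad}
f_i(z)=\frac{h_i}{2}(z-1)^2,\qquad h_i>0 .
\end{equation}
Thus $z^*=1$, $\bq^*=0$ and $R=1$. Let $H:=\diag(h_1,\ldots,h_N)$. The first lemma reduces the search for an overshoot to a static problem.

\begin{lemma}\label{le:abel}
Let Assumption \ref{as:network} hold. If $s>0$ and $\bu\in\bR^N$ satisfy
\begin{equation}\label{eq:static}
(sI+P)^2\bu+cs(1+s)H\bu=s^2\one,
\end{equation}
then $\sup_{k\ge1}|z_i^k-1|\ge|u_i|$ for every agent $i$.
\end{lemma}

\begin{proof}
Let $r:=1/(1+s)$ and $\bar{\bx}:=(1-r)\sum_{k\ge1}r^{k-1}\bx^k$. The series converges by Lemma~\ref{le:global}. Multiply \eqref{eq:error} by $(1-r)r^{k-1}$ and sum over $k$. Since $\bp^k=cH\bx^k$, we obtain
\[
\bigl((I-rW)^2+c(1-r)H\bigr)\bar{\bx}=-(1-r)^2\one .
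\]
As $I-rW=r(sI+P)$ and $1-r=rs$, the vector $-\bar{\bx}$ solves \eqref{eq:static}. The matrix of that system is positive definite, so $\bu=-\bar{\bx}$. Hence $-u_i$ is a weighted average of the numbers $z_i^k-1$.
\end{proof}

We shall choose $\bu$ first and then read off $H$ from \eqref{eq:static}. Let $m$ and $J$ be integers with
\begin{equation}\label{eq:mJ}
m\ge18,\qquad m^2\sigma\le\tfrac1{49},\qquad J\ge1,\qquad N\ge7m^34^J .
\end{equation}
Split the agents into layers $\cL_0,\ldots,\cL_{2J}$ of sizes $n_0,\ldots,n_{2J}$. For $t<2J$ let
\[
n_t:=m^22^t\quad(t\text{ even}),\qquad n_t:=2^t\quad(t\text{ odd}),
\]
and put all remaining agents in $\cL_{2J}$. The first $2J$ layers contain fewer than $m^24^J$ agents, so
\[
\zeta:=\frac{m^24^J}{n_{2J}}\le\frac1{6m}.
\]
For $t<2J$, join every agent of $\cL_t$ to every agent of $\cL_{t+1}$, and divide the total weight $6\sigma m^22^{t+1}$ equally among these edges. Join any two agents of $\cL_{2J}$ by an edge of weight $2\sigma/n_{2J}$. Choose the diagonal of $\cW$ so that all rows sum to one.

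The odd layers are small, and their agents will have a large curvature, which keeps them close to the solution. Each odd layer is tied twice as strongly to the next layer as to the previous one, and it acts like the fulcrum of a lever. From $\cL_{2j+2}$ to $\cL_{2j}$ the number of agents drops by a factor of four, while the error changes sign and nearly doubles.

\begin{lemma}\label{le:gap}
This matrix $\cW$ satisfies Assumption \ref{as:network}, and $\lambda_{\min}(\cW)\ge1/4$.
\end{lemma}

\begin{proof}
The off-diagonal entries of any row sum to at most $18\sigma m^2\le18/49$. Hence $\cW$ is doubly stochastic, and $\lambda_{\min}(\cW)\ge13/49$ by Gershgorin's theorem.

For the spectral gap, it suffices to prove $\ip{\bv}{P\bv}\ge\sigma\|\bv\|^2$ for all $\bv$ with mean zero on $\cL_{2J}$. Indeed, every vector has this form after a constant is subtracted, and $\|\bv\|\ge\|(I-W_\infty)\bv\|$. Put
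\[
\alpha_t:=\Bigl(\frac{2^t}{n_t}\sum_{i\in\cL_t}v_i^2\Bigr)^{1/2},\qquad
\alpha_{2J+1}:=0,\qquad S:=\sum_{i\in\cL_{2J}}v_i^2 .
\]
Recall that $\ip{\bv}{P\bv}$ is the sum of $w_{ij}(v_i-v_j)^2$ over all edges. The endpoints of a uniformly chosen edge between $\cL_t$ and $\cL_{t+1}$ are uniformly distributed in their layers. By the triangle inequality in mean square, these edges contribute at least $6\sigma m^2(\sqrt2\,\alpha_t-\alpha_{t+1})^2$. The edges inside $\cL_{2J}$ contribute $2\sigma S$, and $12\sigma m^2\alpha_{2J}^2=12\sigma\zeta S\le\sigma S$. Therefore
\[
\ip{\bv}{P\bv}\ge6\sigma m^2\sum_{t=0}^{2J}(\sqrt2\,\alpha_t-\alpha_{t+1})^2+\sigma S
\ge6(\sqrt2-1)^2\sigma m^2\sum_{t=0}^{2J}\alpha_t^2+\sigma S,
\]
again by the triangle inequality. The right side is at least $\sigma\|\bv\|^2$, because $6(\sqrt2-1)^2>1$ and $n_t\le m^22^t$ for $t<2J$.
\end{proof}

Let $\lambda:=2/(1+6/m)\in[3/2,2)$. Let $\bv$ be the vector that takes the value $v_t$ on $\cL_t$, where
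\begin{equation}\label{eq:profile}
v_{2j}:=(-\lambda)^{J-j}\quad(0\le j\le J),\qquad
v_{2j+1}:=-\frac{v_{2j}}m\quad(0\le j<J).
\end{equation}

\begin{lemma}\label{le:profile}
Let $\vartheta\in(0,1]$ and $\cT:=\vartheta I+P/(6\sigma)$. Then $\cT^2\bv$ is constant on each layer, and
\[
\eta_t:=\frac{4-(\cT^2\bv)_t}{v_t}\in[1,10m^4]\qquad(0\le t\le2J).
\]
\end{lemma}

\begin{proof}
The operator $\cT$ preserves the vectors that are constant on each layer. It acts on them by
\[
(\cT\bu)_t=\vartheta u_t+
\begin{cases}
2(u_0-u_1),&t=0,\\
3u_t-u_{t-1}-2u_{t+1},&t\text{ even},\ 0<t<2J,\\
m^2(3u_t-u_{t-1}-2u_{t+1}),&t\text{ odd},\\
\zeta(u_{2J}-u_{2J-1}),&t=2J .
\end{cases}
\]
Using $2/\lambda-1=6/m$, we find $(\cT\bv)_{2j+1}=b\,v_{2j}$ with $b:=3m-\vartheta/m$. Likewise $(\cT\bv)_{2j}=a_jv_{2j}$, where
\[
a_0=\vartheta+2+\frac2m,\qquad
a_j=\vartheta+3+\frac{2-\lambda}m\quad(0<j<J),\qquad
a_J=\vartheta+\zeta\Bigl(1-\frac\lambda m\Bigr).
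\]
All $a_j$ lie in $[0,5]$, and $|v_{2j}|\ge1$. We now apply $\cT$ a second time.

\emph{The first layer.} Here $\eta_0=4/v_0+2b-(\vartheta+2)a_0\in[6m-20,\,6m+4]$.

\emph{Interior even layers.} For $0<j<J$,
\[
\eta_{2j}=\frac4{v_{2j}}+(2-\lambda)b-(\vartheta+3)a_j .
\]
Since $(2-\lambda)b=6\lambda(3-\vartheta/m^2)\in[26,36]$, we get $\eta_{2j}\in[2,40]$.

\emph{Odd layers.} For $0\le j<J$,
\[
\eta_{2j+1}=m\Bigl[(\vartheta+3m^2)b-m^2\Bigl(a_j-\frac2\lambda a_{j+1}\Bigr)-\frac4{v_{2j}}\Bigr].
\]
We have $(\vartheta+3m^2)b=9m^3-\vartheta^2/m$ and $2/\lambda\le4/3$. The bracket thus differs from $9m^3$ by at most $7m^2+5\le m^3$, so $\eta_{2j+1}\in[8m^4,10m^4]$.

\emph{The last layer.} Here $\eta_{2J}=4-(\vartheta+\zeta)a_J-\zeta\lambda b$. Since $0\le(\vartheta+\zeta)a_J\le2$ and $0\le\zeta\lambda b\le1$, we get $\eta_{2J}\in[1,4]$.
\end{proof}

We can now state the lower bound.

\begin{theorem}\label{th:lower}
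Let $\sigma\in(0,1)$, $c>0$ and $0<\mu\le\ell\le\infty$, and suppose that $\eps\le1/126$. For every $N\ge\eps^{-3}$ there are a matrix $\cW$ satisfying Assumption \ref{as:network}, with $\lambda_{\min}(\cW)\ge1/4$, and costs \eqref{eq:quad} with
\[
\mu\le h_i\le\frac{c\mu+\sigma}{40\,c\,\eps^4}\le\ell,
\]
such that
\begin{equation}\label{eq:lower}
\sup_{k\ge1}\,\max_i|z_i^k-z^*|\ \ge\ \frac14\Bigl(\frac{\sigma}{c\mu+\sigma}\Bigr)^2\bigl(\eps^3N\bigr)^{1/2-35\eps}.
\end{equation}
\end{theorem}

\begin{proof}
Let $m:=\lfloor1/(7\eps)\rfloor$. Then $m\ge18$, $m\ge1/(8\eps)$, $m^2\sigma\le1/49$ and $28m^3\le\eps^{-3}$. Let $J$ be the largest integer with $7m^34^J\le N$. Then \eqref{eq:mJ} holds and $4^J\ge\eps^3N$. Take the matrix $\cW$ of Lemma~\ref{le:gap}.

Put $\vartheta:=\sigma/(c\mu+\sigma)$ and $s:=6\sigma\vartheta\le1$, so that $sI+P=6\sigma\cT$. For $i\in\cL_t$ define
\[
h_i:=\frac{36\sigma^2}{cs(1+s)}\,\eta_t=\frac{6(c\mu+\sigma)}{c(1+s)}\,\eta_t .
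\]
By Lemma~\ref{le:profile}, $\mu\le h_i\le60m^4(c\mu+\sigma)/c$. Since $m\le1/(7\eps)$ and $\eps^4\ge(c\mu+\sigma)/(c\ell)$, the stated bounds on $h_i$ follow.

By the definition of $\eta_t$, the vector $\bu:=\vartheta^2\bv/4$ solves \eqref{eq:static}. Lemma~\ref{le:abel} then shows that $\sup_k|z_i^k-1|\ge\vartheta^2\lambda^J/4$ for every $i\in\cL_0$. Finally, $\lambda^J=(4^J)^{\log_4\lambda}$ and
\[
\log_4\lambda=\frac12-\log_4\Bigl(1+\frac6m\Bigr)\ge\frac12-\frac{48\eps}{\ln4}\ge\frac12-35\eps>0 .\qedhere
\]
\end{proof}

For these instances, Proposition~\ref{pr:YX} holds with one rate $\theta$ for all $N$. Moreover, by Lemma~\ref{le:global} the root mean square error of the agents never exceeds its initial value $1$. We add two variants of the construction.

\begin{remark}[Bounded degrees]\label{re:degree}
Dense graphs are not needed. Start from the binary tree of depth $2J$. Replace each vertex of even depth less than $2J$ by $m^2$ copies and each leaf by $6m^3$ copies, and join the copies of adjacent vertices. Keep the same total weight between consecutive layers. On $\cL_{2J}$ use a $4$-regular graph whose second adjacency eigenvalue is at most $3.6$, with weight $5\sigma$ per edge. Such graphs exist for all large sizes, since random $4$-regular graphs have second eigenvalue at most $2\sqrt3+o(1)$ with high probability \cite{Friedman}. These edges contribute at least $2\sigma S$ in the proof of Lemma~\ref{le:gap}, and the graphs between consecutive layers are biregular. Hence Lemmas \ref{le:gap} and \ref{le:profile} hold with the same proofs. As $N\le7m^34^J$, the bound \eqref{eq:lower} holds for infinitely many $N$ on graphs of degree at most $13m^3$.
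\end{remark}

\begin{remark}[The full order $\sqrt N$]\label{re:star}
If the gap and the curvatures may depend on $N$, a single lever suffices. Let $d:=\sqrt{N-2}>12$ and $s:=1/(4d)$. Take a star whose center is joined to one special leaf with weight $s$, and to every other leaf with weight $s/d$. This $\cW$ is positive definite by diagonal dominance. Let $\bu$ equal $-d/60$ at the special leaf, $0$ at the center and $1/6$ at the other leaves. The corresponding values of $(I+P/s)^2\bu$ are
\[
\frac d{12}>1,\qquad
-\frac{3d(d+2)}{20}+\frac d{30}-\frac{d+1}6<1,\qquad
\frac{(1+1/d)^2}{6}+\frac3{20}<1 .
\]
These inequalities persist if the value at the center is changed to a small positive number. Then \eqref{eq:static} defines positive curvatures $h_i$, and Lemma~\ref{le:abel} gives an overshoot of at least $\sqrt{N-2}/60$. This matches the bound $\Delta=\sqrt N$ of Lemma~\ref{le:global} up to an absolute constant.
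\end{remark}

%------------------------------------------------------------------------
\section{Upper bound analysis}\label{sec:upper}

Assumptions \ref{as:convex} and \ref{as:network} hold throughout this section, and $n$ is arbitrary. The plan is to prove an energy estimate in a norm that gives a large weight to one chosen agent. We begin with the Zames--Falb inequalities \cite{ZF,LRP}. They hold for each agent separately, so they are preserved by any weighting of the agents.

\begin{lemma}\label{le:ZF}
For every agent $i$ and all integers $j,T\ge1$,
\begin{equation}\label{eq:ZF}
\sum_{k=1}^T\ip{x_i^k}{p_i^k-p_i^{k-j}}\ge0 .
\end{equation}
Under Assumptions \ref{as:strong} and \ref{as:smooth} with $\ell<\infty$, the left side is at least
\[
\frac14\sum_{k=1}^T\Bigl(c\mu\|x_i^k-x_i^{k-j}\|^2+\frac1{c\ell}\|p_i^k-p_i^{k-j}\|^2\Bigr).
\]
\end{lemma}

\begin{proof}
We omit the index $i$. Let $\psi(x):=c\bigl(\phi(z^*+x)-\phi(z^*)-\ip{q^*}{x}\bigr)$. Then $\psi(0)=0$, and $p^k\in\partial\psi(x^k)$ for every integer $k$. Hence $\Phi_k:=\ip{x^k}{p^k}-\psi(x^k)$ is nonnegative, and it vanishes for $k\le0$. We have
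\[
\ip{x^k}{p^k-p^{k-j}}=\Phi_k-\Phi_{k-j}+\bigl[\psi(x^k)-\psi(x^{k-j})-\ip{p^{k-j}}{x^k-x^{k-j}}\bigr].
\]
The bracket is nonnegative. Under the additional assumptions it is at least $\frac{c\mu}2\|x^k-x^{k-j}\|^2$, and also at least $\frac1{2c\ell}\|p^k-p^{k-j}\|^2$ \cite[Theorem 2.1.5]{Nesterov}. Summing over $k$ proves both claims.
\end{proof}

Next we define the weight. Fix an agent $o$, with unit vector $e_o\in\bR^N$, and let
\[
\gamma:=\frac{\sigma}{1+\sigma}\sum_{t\ge0}(1+\sigma)^{-t}\,\cW^te_o .
\]
All entries of $\gamma$ are positive because the graph is connected. Moreover,
\begin{equation}\label{eq:gamma}
\sum_i\gamma_i=1,\qquad\gamma_o\ge\frac\sigma2,\qquad(\cW\gamma)_i\le(1+\sigma)\gamma_i\quad\text{for all }i .
\end{equation}
For a parameter $\beta\in(0,1/100]$, put
\[
G:=\diag(\gamma_i^{\beta/2})\otimes I_n,\qquad K:=GWG^{-1}-W,\qquad
B:=W-\sigma W_\infty,\qquad U:=B+K .
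\]
We have $0\preceq B\preceq(1-\sigma)I$. Hence the form $\cE(\bv):=\ip{\bv}{(I-B)\bv}$ satisfies
\begin{equation}\label{eq:form}
\max\{\sigma\|\bv\|^2,\ \ip{\bv}{P\bv}\}\le\cE(\bv)\le\|\bv\|^2 .
\end{equation}
Also, $\cE(F\bv)\le\cE(\bv)$ whenever $F$ is a polynomial in $B$ with $\|F\|\le1$. The next lemma shows that $K$ is small relative to $\cE$, with a constant that does not depend on the network.

\begin{lemma}\label{le:weight}
For all $\bu,\bv\in\bC^{Nn}$,
\[
|\ip{\bu}{K\bv}|\le4\beta\sqrt{\cE(\bu)\cE(\bv)} .
\]
The same bound holds for $K^\top$. In particular, $\|K\bv\|$ and $\|K^\top\bv\|$ are at most $4\beta\sqrt{\cE(\bv)}$.
\end{lemma}

\begin{proof}
Let $t_{ij}:=\sqrt{\gamma_i/\gamma_j}$, so that the blocks of $K$ are $w_{ij}(t_{ij}^\beta-1)I_n$.

\emph{Step 1: a Hardy inequality.} From $2\re\ip{v_i}{v_j}\le t_{ij}\|v_j\|^2+t_{ji}\|v_i\|^2$ we get
\[
\ip{\bv}{P\bv}\ge\sum_{i,j}w_{ij}(1-t_{ij})\|v_j\|^2 .
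\]
Moreover $(t-1)^2=2(1-t)+(t^2-1)$, and $\sum_iw_{ij}(t_{ij}^2-1)\le\sigma$ by \eqref{eq:gamma}. Hence
\begin{equation}\label{eq:hardy}
\sum_{i,j}w_{ij}(t_{ij}-1)^2\|v_j\|^2\le2\ip{\bv}{P\bv}+\sigma\|\bv\|^2\le3\,\cE(\bv).
\end{equation}

\emph{Step 2: summing over the edges.} Label the ends of each edge $\{i,j\}$ so that $t:=t_{ij}\ge1$. The contribution of this edge to $\ip{\bu}{K\bv}$ is $w_{ij}$ times
\begin{align*}
&(t^\beta-1)\ip{u_i}{v_j}-(1-t^{-\beta})\ip{u_j}{v_i}\\
&\qquad=(t^\beta-1)(1-t^{-\beta})\ip{u_j}{v_j}+(t^\beta-1)\ip{u_i-u_j}{v_j}-(1-t^{-\beta})\ip{u_j}{v_i-v_j}.
\end{align*}
Here $0\le1-t^{-\beta}\le t^\beta-1\le\beta(t-1)$. The sum of $w_{ij}\|u_i-u_j\|^2$ over the edges equals $\ip{\bu}{P\bu}\le\cE(\bu)$, and likewise for $\bv$. The Cauchy--Schwarz inequality and \eqref{eq:hardy} now give
\[
|\ip{\bu}{K\bv}|\le(3\beta^2+2\sqrt3\,\beta)\sqrt{\cE(\bu)\cE(\bv)}\le4\beta\sqrt{\cE(\bu)\cE(\bv)} .
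\]
The remaining claims follow by exchanging $\bu$ and $\bv$ and by using $\cE(\bu)\le\|\bu\|^2$.
\end{proof}

The weighted errors $\hx^k:=G\bx^k$ and $\hp^k:=G\bp^k$ satisfy \eqref{eq:error} with $U$ in place of $W$, up to an input that is smaller than $\sqrt N R$ by a power of $N$.

\begin{lemma}\label{le:input}
For every integer $k$,
\begin{equation}\label{eq:weighted}
\hx^k-2U\hx^{k-1}+U^2\hx^{k-2}+\hp^k-\hp^{k-1}=\be^k,
\end{equation}
where $\be^k=0$ for $k\le0$ and $\|\be^k\|\le6N^{(1-\beta)/2}R$ for $k\ge1$. Under Assumption \ref{as:strong},
\[
\Bigl(\sum_k\|\be^k\|^2\Bigr)^{1/2}\le\Bigl(\sqrt2+\frac5{\sqrt{2c\mu}}\Bigr)N^{(1-\beta)/2}R .
\]
\end{lemma}

\begin{proof}
Multiply \eqref{eq:error} by $G$ and use $GW=(U+\sigma W_\infty)G$. This gives \eqref{eq:weighted} with
\[
\be^k=G\bb^k+2\sigma W_\infty G\bx^{k-1}-\sigma W_\infty GW\bx^{k-2}-\sigma UW_\infty G\bx^{k-2}.
\]
By concavity, $\sum_i\gamma_i^\beta\le N^{1-\beta}$. Hence $\|G\bb^k\|\le N^{(1-\beta)/2}R$, and
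\[
\|W_\infty G\bv\|=N^{-1/2}\Bigl\|\sum_i\gamma_i^{\beta/2}v_i\Bigr\|\le N^{-\beta/2}\|\bv\|\qquad\text{for all }\bv .
\]
Lemma~\ref{le:weight} gives $\|U\|\le2$. Therefore
\[
\|\be^k\|\le\|G\bb^k\|+\sigma N^{-\beta/2}\bigl(2\|\bx^{k-1}\|+3\|\bx^{k-2}\|\bigr).
\]
Both bounds now follow from Lemma~\ref{le:global} and $\sigma\Delta\le\sqrt NR$.
\end{proof}

The first upper bound requires convexity only.

\begin{theorem}\label{th:convex}
Under Assumptions \ref{as:convex} and \ref{as:network}, for every $c>0$, every agent $o$ and all $k\ge0$,
\[
\|z_o^k-z^*\|\le\frac{80}{\sigma^2}\,N^{1/2-\sqrt\sigma/400}\,R .
\]
\end{theorem}

\begin{proof}
The case $k=0$ is clear. Take $\beta:=\sqrt\sigma/100$, $\rho:=1-\sigma/2$ and $L:=I-\rho^{-1}U$.

\emph{Step 1: a damped EXTRA-type form.} Define sequences that vanish for $k\le0$ by
\[
\by^k:=\rho\by^{k-1}+L\hx^k,\qquad
\bpi^k:=\rho\bpi^{k-1}+\hp^k-\hp^{k-1},\qquad
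\bd^k:=\rho\bd^{k-1}+\be^k .
\]
Then
\begin{equation}\label{eq:damped}
\hx^k+\bpi^k=\rho^{-1}U^2\hx^{k-1}-\rho L\by^{k-1}+\bd^k .
\end{equation}
Indeed, \eqref{eq:damped} is trivial for $k\le0$, and \eqref{eq:damped} at $k$ minus $\rho$ times \eqref{eq:damped} at $k-1$ is \eqref{eq:weighted}. Since $\bpi^k=\sum_{j\ge1}(1-\rho)\rho^{j-1}(\hp^k-\hp^{k-j})$, inequality \eqref{eq:ZF} gives
\begin{equation}\label{eq:passive}
\sum_{k=1}^T\ip{\hx^k}{\bpi^k}\ge0\qquad(T\ge1).
\end{equation}

\emph{Step 2: the energy inequality.} Take the inner product of \eqref{eq:damped} with $2\hx^k$, and use $\rho L^\top=\rho L+K-K^\top$. The three cross terms satisfy
\begin{align*}
2\ip{U^\top\hx^k}{U\hx^{k-1}}&\le\|U^\top\hx^k\|^2+\|U\hx^{k-1}\|^2,\\
-2\rho\ip{L\hx^k}{\by^{k-1}}&=\rho^2\|\by^{k-1}\|^2-\|\by^k\|^2+\|L\hx^k\|^2,\\
-2\ip{(K-K^\top)\hx^k}{\by^{k-1}}&\le(1-\rho^2)\|\by^{k-1}\|^2+\frac{\|(K-K^\top)\hx^k\|^2}{1-\rho^2}.
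\end{align*}
With $V_k:=\rho^{-1}\|U\hx^k\|^2+\|\by^k\|^2$, we obtain
\begin{equation}\label{eq:dissip}
2\ip{\hx^k}{\bpi^k-\bd^k}\le V_{k-1}-V_k-Q(\hx^k),
\end{equation}
where
\[
Q(\bv):=2\|\bv\|^2-\frac{\|U\bv\|^2+\|U^\top\bv\|^2}{\rho}-\|L\bv\|^2-\frac{\|(K-K^\top)\bv\|^2}{1-\rho^2}.
\]

\emph{Step 3: $Q$ is positive definite.} The function $t\mapsto2-2t^2/\rho-(1-t/\rho)^2$ is concave, and it is at least $1-t$ at $t=0$ and at $t=\rho$. The spectrum of $B$ lies in $[0,\rho]$, so
\[
2\|\bv\|^2-2\rho^{-1}\|B\bv\|^2-\|(I-\rho^{-1}B)\bv\|^2\ge\cE(\bv).
\]
By Lemma~\ref{le:weight} and $\rho^{-1}\le2$,
\begin{align*}
\max\{\|U\bv\|^2,\|U^\top\bv\|^2\}&\le\|B\bv\|^2+(8\beta+16\beta^2)\cE(\bv),\\
\|L\bv\|^2&\le\|(I-\rho^{-1}B)\bv\|^2+(16\beta+64\beta^2)\cE(\bv),\\
\|(K-K^\top)\bv\|^2&\le64\beta^2\cE(\bv).
\end{align*}
Since $1-\rho^2\ge\sigma/2$, it follows that
\[
Q(\bv)\ge\Bigl(1-48\beta-128\beta^2-\frac{128\beta^2}\sigma\Bigr)\cE(\bv)\ge\frac\sigma3\|\bv\|^2 .
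\]

\emph{Step 4: early and late iterations.} Sum \eqref{eq:dissip} over $k=1,\ldots,T$, and use $V_0=0$ and \eqref{eq:passive}. This gives $\frac\sigma3\sum_{k\le T}\|\hx^k\|^2\le2\sum_{k\le T}\ip{\hx^k}{\bd^k}$. By Lemma~\ref{le:input}, $\|\bd^k\|\le12\sigma^{-1}N^{(1-\beta)/2}R$. The Cauchy--Schwarz inequality therefore yields
\[
\gamma_o^{\beta/2}\|x_o^T\|\le\Bigl(\sum_{k\le T}\|\hx^k\|^2\Bigr)^{1/2}\le\frac{72}{\sigma^2}\sqrt T\,N^{(1-\beta)/2}R .
\]
As $\gamma_o^{-\beta/2}\le(2/\sigma)^{\sqrt\sigma/200}\le1.01$, we get $\|x_o^T\|\le80\sigma^{-2}N^{1/2-\beta/4}R$ whenever $T\le N^{\beta/2}$. For $T>N^{\beta/2}$, Lemma~\ref{le:global} and \eqref{eq:R} give
\[
\|x_o^T\|\le\frac{\|\bx^T\|}{\sqrt N}+\|(I-W_\infty)\bx^T\|
\le\frac\Delta{\sqrt N}+\frac\Delta{\sigma\sqrt T}
\le\frac2{\sigma^2}N^{1/2-\beta/4}R .\qedhere
\]
\end{proof}

For smooth costs the parameter $\beta$ can be much larger than $\sqrt\sigma$. To show this we pass to the frequency domain and use a fractional multiplier. Let $0<\mu\le\ell<\infty$, and from now on set
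\[
\nu:=c\mu+\sigma,\qquad
\chi:=\min\Bigl\{1,\Bigl(\frac\nu{c\ell}\Bigr)^{1/4}\Bigr\},\qquad
\beta:=\frac\chi{10^4},\qquad
a:=\frac{\min\{\nu,1\}}{32},\qquad
\rho:=\frac{1-a}{1+a}.
\]
For $\omega\in(0,\pi)$, write $r:=e^{-\mathrm i\omega}$ and define, with the principal square root,
\[
A:=I-rU,\qquad M:=\Bigl(\frac{1-r}{1-\rho r}\Bigr)^{1/2},\qquad\tau:=\frac{\im M}{\re M}.
\]
Since $B\succeq0$, Lemma~\ref{le:weight} gives
\begin{equation}\label{eq:accretive}
\re\ip{\bv}{A\bv}\ge(1-4\beta)\cE(\bv)\ge\tfrac12\cE(\bv).
\end{equation}
In particular, $A$ is invertible and $\|A^{-1}\|\le2/\sigma$.

\begin{lemma}\label{le:multiplier}
There are numbers $m_j\ge0$, independent of $\omega$ and with sum one, such that $M=\sum_{j\ge1}m_j(1-r^j)$. Moreover,
\[
0\le\tau\le1,\qquad\tau\sin\omega\le a,\qquad\tfrac16|1-r|^2\le\re M\le2,
\]
and $\tau\sin\omega\ge\min\{\omega,\nu\}/320$ if $\omega\le\pi/2$.
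\end{lemma}

\begin{proof}
We have $M=\sqrt{1-t}$ with $t=(1-\rho)r/(1-\rho r)$. The power series of $t$ in $r$, and that of $1-\sqrt{1-t}$ in $t$, have no constant term and have nonnegative coefficients with sum one. The same is then true of their composition. This proves the first claim, and it also gives $\re M\le2$.

Next, $(1-r)(1-\rho\bar r)=(1+\rho)(1-\cos\omega)+\mathrm i(1-\rho)\sin\omega$. Hence $\arg M\in(0,\pi/4)$ and $\tan(2\arg M)=X:=a\cot(\omega/2)$. Thus $\tau=X/(1+\sqrt{1+X^2})$, which implies
\[
\tfrac13\min\{X,1\}\le\tau\le\min\{X/2,1\}.
\]
Since $X\sin\omega=2a\cos^2(\omega/2)$, we get $\tau\sin\omega\le a$. For $\omega\le\pi/2$ we also get $\tau\sin\omega\ge\frac13\min\{a,\sin\omega\}\ge\min\{\omega,\nu\}/320$. Finally,
$\re M\ge|M|/\sqrt2\ge\frac12|1-r|^{1/2}\ge\frac16|1-r|^2$.
\end{proof}

\begin{lemma}\label{le:frequency}
Let $\omega\in(0,\pi)$, $\bp\in\bC^{Nn}$ and $\bu:=(1-r)A^{-2}\bp$. Then
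\[
\re\bigl(M\ip{\bu}{\bp}\bigr)\ge-\frac{\re M}8\Bigl(c\mu\|\bu\|^2+\frac{\|\bp\|^2}{c\ell}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\by:=A^{-1}\bp$ and $\bv:=(I-U)\bu$. Then $A\bu=(1-r)\by$, that is, $r\bv=(1-r)(\by-\bu)$.

\emph{Step 1: the main term.} The identity $A^2=(1-r)(I-rU^2)+r(I-U)^2$ gives
\[
\ip{\bu}{\bp}=\|\bu\|^2-r\ip{U^\top\bu}{U\bu}+\frac r{1-r}\ip{(I-U^\top)\bu}{\bv}.
\]
Since $(I-U^\top)\bu=\bv+(K-K^\top)\bu$, we can write $\ip{\bu}{\bp}=\xi_0+\xi_1$, where
\begin{align*}
\xi_0&:=\|\bu\|^2-r\|B\bu\|^2+\frac r{1-r}\|\bv\|^2,\\
\xi_1&:=r\bigl(\|B\bu\|^2-\ip{U^\top\bu}{U\bu}\bigr)+\ip{(K-K^\top)\bu}{\by-\bu}.
\end{align*}
By Lemma~\ref{le:weight}, $\|\bv\|^2\le(1+4\beta)^2\cE(\bu)\le\frac32\cE(\bu)$ and
\begin{equation}\label{eq:xi}
|\xi_1|\le17\beta\,\cE(\bu)+8\beta\sqrt{\cE(\bu)\cE(\by)} .
\end{equation}
Now $r/(1-r)=-\frac12-\frac{\mathrm i}2\cot(\omega/2)$ and $\|\bv\|=2\sin(\omega/2)\|\by-\bu\|$. Hence
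\begin{align*}
\re\xi_0&\ge\|\bu\|^2-\|B\bu\|^2-\tfrac12\|\bv\|^2\ge\tfrac14\cE(\bu),\\
-\im\xi_0&=\sin\omega\,\bigl(\|\by-\bu\|^2-\|B\bu\|^2\bigr)\ge\sin\omega\,\bigl(\tfrac12\|\by\|^2-2\|\bu\|^2\bigr).
\end{align*}
Define
\[
\Sigma:=\cE(\bu)+c\mu\|\bu\|^2+\frac{\|\bp\|^2}{c\ell}+\tau\sin\omega\,\|\by\|^2 .
\]
By \eqref{eq:form}, $\nu\|\bu\|^2\le\Sigma$. Lemma~\ref{le:multiplier} then gives $2\tau\sin\omega\,\|\bu\|^2\le2a\|\bu\|^2\le\Sigma/16$. Since $M=(1+\mathrm i\tau)\re M$, we conclude that
\begin{equation}\label{eq:margin}
\frac{\re(M\ip{\bu}{\bp})}{\re M}+\frac18\Bigl(c\mu\|\bu\|^2+\frac{\|\bp\|^2}{c\ell}\Bigr)\ge\frac\Sigma{16}-\sqrt2\,|\xi_1| .
\end{equation}

\emph{Step 2: the error term.} We first note that
\[
\min\{\omega,\nu\}\,\|\by\|^2\le320\,\Sigma .
\]
For $\omega\le\pi/2$ this follows from Lemma~\ref{le:multiplier}. For $\omega>\pi/2$ it follows from $\|\by\|=\|A\bu\|/|1-r|\le3\|\bu\|$ and $\nu\|\bu\|^2\le\Sigma$. Next, \eqref{eq:accretive} and $|1-r|\le\omega$ give
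\[
\cE(\by)\le2\|\by\|\|\bp\|,\qquad\cE(\bu)\le2\omega\|\bu\|\|\by\| .
\]
Therefore
\[
\cE(\bu)\cE(\by)\le
\begin{cases}
2\Sigma\,\|\by\|\|\bp\|\le36\,(c\ell/\nu)^{1/2}\,\Sigma^2,&\omega\ge\nu,\\[2pt]
4\omega\|\by\|^2\|\bu\|\|\bp\|\le1280\,(c\ell/\nu)^{1/2}\,\Sigma^2,&\omega<\nu .
\end{cases}
\]
In both cases $\sqrt{\cE(\bu)\cE(\by)}\le36\,\Sigma/\chi$. By \eqref{eq:xi}, $|\xi_1|\le305\beta\Sigma/\chi=0.0305\,\Sigma$. So the right side of \eqref{eq:margin} is nonnegative.
\end{proof}

\begin{theorem}\label{th:smooth}
Let Assumptions \ref{as:convex}--\ref{as:smooth} hold with $\ell<\infty$. There is a constant $C$, depending only on $\sigma$, $c\mu$ and $c\ell$, such that every agent $o$ satisfies
\[
\Bigl(\sum_{k\ge0}\|z_o^k-z^*\|^2\Bigr)^{1/2}\le C\,N^{1/2-\chi/20000}\,R,
\qquad\chi=\min\Bigl\{1,\Bigl(\frac{c\mu+\sigma}{c\ell}\Bigr)^{1/4}\Bigr\}.
\]
\end{theorem}

\begin{proof}
The sequences $\hx^k$, $\hp^k$ and $\be^k$ are square summable, by Lemmas \ref{le:global} and \ref{le:input} and because $\|\bp^k\|\le c\ell\|\bx^k\|$. Let $\tx:=\sum_kr^k\hx^k$, $\tp:=\sum_kr^k\hp^k$ and $\te:=\sum_kr^k\be^k$ be their Fourier series. All integrals below are over $\omega\in(0,\pi)$, which suffices because the sequences are real.

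Take the second inequality of Lemma~\ref{le:ZF} and let $T\to\infty$. Multiply it by $m_j\gamma_i^\beta$ and sum over $i$ and $j$. By Parseval's identity and $\sum_jm_j|1-r^j|^2=2\re M$, we obtain
\begin{equation}\label{eq:IQC}
\int\re\bigl(M\ip{\tx}{\tp}\bigr)\ge\frac12\int\re M\,\Bigl(c\mu\|\tx\|^2+\frac{\|\tp\|^2}{c\ell}\Bigr).
\end{equation}
On the other hand, \eqref{eq:weighted} reads $A^2\tx+(1-r)\tp=\te$. Thus $\tx=\bd-\bu$, where $\bd:=A^{-2}\te$ and $\bu:=(1-r)A^{-2}\tp$. We have $|M|\le\sqrt2\re M$, as well as
\[
\sqrt2\,\|\bd\|\|\tp\|\le\frac{\|\tp\|^2}{8c\ell}+4c\ell\|\bd\|^2,\qquad
\|\bu\|^2\le2\|\tx\|^2+2\|\bd\|^2 .
\]
Together with Lemma~\ref{le:frequency} and $\mu\le\ell$, this gives
\[
\re\bigl(M\ip{\tx}{\tp}\bigr)\le\re M\,\Bigl[\frac14\Bigl(c\mu\|\tx\|^2+\frac{\|\tp\|^2}{c\ell}\Bigr)+5c\ell\|\bd\|^2\Bigr].
\]
Comparing with \eqref{eq:IQC} and using $\re M\le2$, we find
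\[
\int\re M\,\|\tp\|^2\le40(c\ell)^2\int\|\bd\|^2 .
\]
Now $\|\bd\|\le4\sigma^{-2}\|\te\|$, and Lemma~\ref{le:multiplier} gives $\|\bu\|^2\le96\,\sigma^{-4}\re M\,\|\tp\|^2$. Hence $\int\|\tx\|^2\le C'\int\|\te\|^2$, where $C'$ depends only on $\sigma$ and $c\ell$. Parseval's identity and $\gamma_o^\beta\ge\sigma/2$ yield
\[
\sum_{k\ge1}\|x_o^k\|^2\le\frac{2C'}\sigma\sum_k\|\be^k\|^2 .
\]
Lemma~\ref{le:input} bounds the right side by a constant times $N^{1-\beta}R^2$. The term $k=0$ in the theorem is at most $R^2$.
\end{proof}

The three theorems determine the order of the best possible reduction of the exponent.

\begin{corollary}\label{co:exponent}
Fix $\sigma\in(0,1)$, $c>0$ and $0<\mu\le\ell\le\infty$, and let $\bar\eps:=\min\{1,\eps\}$. Then
\[
\frac12-63\,\bar\eps\ \le\ \liminf_{N\to\infty}\frac{\log\Omega_N}{\log N}
\ \le\ \limsup_{N\to\infty}\frac{\log\Omega_N}{\log N}\ \le\ \frac12-\frac{\bar\eps}{20400}.
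\]
The same bounds hold with $\bar\eps=\sqrt\sigma$ if only Assumptions \ref{as:convex} and \ref{as:network} are imposed in the definition of $\Omega_N$.
\end{corollary}

\begin{proof}
If $\eps\le1/126$, the lower bound follows from Theorem~\ref{th:lower}. Otherwise it follows from $\Omega_N\ge1$, which is seen at $k=0$ for the costs \eqref{eq:quad} with $h_i=\mu$ and $\cW=(1-\sigma)I+\frac\sigma N\one\one^\top$. The upper bound follows from Theorems \ref{th:convex} and \ref{th:smooth}, because
\[
\max\Bigl\{\frac{\sqrt\sigma}{400},\frac\chi{20000}\Bigr\}\ge\frac{\sqrt\sigma+\chi}{20400}\ge\frac{\bar\eps}{20400},
\]
where $\chi:=0$ if $\ell=\infty$. For the last claim, note that Theorem~\ref{th:convex} does not use Assumption~\ref{as:strong}.
\end{proof}

A smaller prefactor can also be combined with a linear rate.

\begin{corollary}\label{co:linear}
Under the hypotheses of Proposition \ref{pr:YX}, for every agent $i$ and all $k\ge0$,
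\[
\|z_i^k-z^*\|\le9\,\sigma^{-3/2}\,\underline\lambda^{-1/4}\,N^{1/2-\sqrt\sigma/800}\,(1+\theta)^{-k/4}R .
\]
\end{corollary}

\begin{proof}
Take the geometric mean of the bounds in Proposition~\ref{pr:YX} and Theorem~\ref{th:convex}, and use \eqref{eq:R}.
\end{proof}

\begin{remark}\label{re:scope}
Corollary~\ref{co:exponent} identifies the order of the reduction but not its constant. We have not optimized the numerical constants, and the upper bounds improve on the network-wide estimate only for very large $N$.
\end{remark}

\begin{remark}\label{re:calm}
Theorem~\ref{th:smooth} uses smoothness, which is stronger than the calmness condition \eqref{eq:calm}. Under the hypotheses of Proposition~\ref{pr:YX} alone, Theorems \ref{th:lower} and \ref{th:convex} give the exponent $1/2-\Theta(\sqrt\sigma)$ as soon as $c\ell\ge(c\mu+\sigma)/\sigma^2$, since then $\eps\le2\sqrt\sigma$. For smaller $\ell$ the lower bound still applies, but we do not know whether calmness alone yields the reduction of Theorem~\ref{th:smooth}.
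\end{remark}

%------------------------------------------------------------------------
\section{Augmented Lagrangian Tracking}\label{sec:alt}

Augmented Lagrangian Tracking \cite{FP2023} treats problems with coupling constraints by running Proximal-Tracking on the dual problem; see \cite[Section 4]{YX}. The variable $z_i^k$ is then the estimate of the Lagrange multiplier held by agent $i$. With the zero initialization of \eqref{eq:PT}, Theorem~\ref{th:convex} bounds every such estimate whenever the dual problem and the network satisfy Assumptions \ref{as:convex} and \ref{as:network}.

The lower bound carries over as well. Take the network and the numbers $h_i$ of Theorem~\ref{th:lower}, and consider the resource allocation problem
\[
\min_{y\in\bR^N}\ \sum_{i=1}^N\Bigl(\frac{y_i^2}{2h_i}-y_i\Bigr)\qquad\text{subject to}\qquad\sum_{i=1}^Ny_i=0 .
\]
The local dual function of agent $i$ at the multiplier $z$ is $-\frac{h_i}2(z-1)^2$, so the dual problem is \eqref{eq:problem} with the costs \eqref{eq:quad}. The optimal allocation is $y=0$ and the optimal price is $1$. Every agent starts with the price $0$, and the largest error in a local price is nevertheless bounded below by the right side of \eqref{eq:lower}.

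%------------------------------------------------------------------------
\end{document}
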